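# Minimax Nonparametric Parallelism Test: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether two regression curves differ only by a constant is a common task in case-control studies. Xing, Liu, Ma and Zhong (2020) proposed a Wald type test for this problem. Their main result is that its statistic is asymptotically normal under the null hypothesis and that the test attains the minimax distinguishable rate $n^{-2m/(4m+1)}$. In this paper, we give a short, self-contained proof for the same test. One integration by parts compares the empirical and population norms, and this comparison yields the minimax lower bound, the null distribution and the power. A trace inequality valid for every design then gives the rate. The proof needs no eigenvalue concentration, local Rademacher complexity or block matrix inversion. It treats fixed and random designs together and covers every order $m\ge1$.

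**Keywords:** discrepancy, minimax optimality, parallelism test, smoothing spline ANOVA, Wald test

## 1. Introduction

Many experiments record a curve for each subject in a treatment group and a control group, and ask whether the two mean curves have the same shape. DNA methylation profiles and fMRI signals are two examples. Suppose that

$$Y_{ij}=f(x_i,t_j)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,s,$$

where $x_i\in[0,1]$ is a location and $t_j\in\{0,1\}$ is a group label. The errors are i.i.d. $N(0,\sigma^2)$ and independent of the locations. The curves are parallel when the interaction $f_{11}$ in the smoothing spline ANOVA decomposition of $f$ vanishes.

Xing et al. (2020) tested this hypothesis with the squared empirical norm of the penalized estimate of $f_{11}$. Their optimality result consists of a minimax lower bound (their Theorem 6), a normal null limit (Theorem 7), a power bound (Theorem 8) and the matching rate (Corollaries 9 and 10). The proof follows the approach of Liu et al. (2019) and compares the spectrum of the kernel matrix with that of the kernel. For random designs, it uses local Rademacher complexities and the eigenvalue bounds of Braun (2006), the latter under the condition $m>3/2$. For evenly spaced designs, it uses the circulant calculation of Shang and Cheng (2017).

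More recent work studies other statistics. Cho and Liu (2026) tested general ANOVA effects through a functional Bahadur representation, with uniform covariates and $m\ge2$. Sang et al. (2026) analyzed a regularized U-statistic with auxiliary covariates. For estimation, Mourtada and Rosasco (2022) bounded the risk of ridge regression without matrix concentration.

In this article, we show that the spectral comparison is unnecessary. Locations enter the empirical norm with an error of order $n^{-1/2}$, which is smaller than the smoothing bias $\sqrt\lambda$. With $J$ the roughness penalty and $\omega$ the design density, this gives

$$\big|\,\|u\|_n-\|u\|_\omega\big|\le\sqrt{\lambda J(u)}\qquad\text{for all }u.$$

We apply this inequality to four kinds of function. Bumps give the lower bound, functions of integral one control the fitted intercept, trigonometric polynomials show that the degrees of freedom diverge, and the true interaction gives the power. The only nonelementary results from probability that we use are Lyapunov's central limit theorem and the Dvoretzky–Kiefer–Wolfowitz inequality.

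The individual tools are known. The norm comparison is a form of Koksma's inequality, and discrepancy bounds were used for smoothing splines by Cox (1984). The lower bound uses the random signs of Ingster (1993), with bumps as in Guerre and Lavergne (2002). The trace inequality starts from the leverage score identity of Avron et al. (2017); for general bounds that hold over all designs, see Vakili et al. (2021) and Janz et al. (2026). The expansions of the statistic under the null and the alternative follow Liu et al. (2019) and Xing et al. (2020). Our contribution is to derive the whole theorem from the norm comparison and the trace inequality.

Section 2 reduces the model to one curve and states the norm comparison. Section 3 gives the lower bound, and Section 4 analyzes the test. Section 5 compares the argument with the original one. Appendix A contains the complete proofs. Appendix B, on which the proofs do not depend, justifies our reading of two hypotheses in the original statement.

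## 2. Background

In this section, we describe the function space, the estimator and the designs.

### 2.1. Reproducing Kernel Hilbert Space

Fix an integer $m\ge1$. Let $\mathcal W$ be the periodic Sobolev space of order $m$ on $[0,1]$, and put

$$J(u)=\int_0^1(u^{(m)})^2,\qquad \mathcal W_0=\Big\{u\in\mathcal W:\int_0^1u=0\Big\}.$$

With squared norm $J$, the space $\mathcal W_0$ has the reproducing kernel

$$\mathcal K(x,y)=\sum_{k\in\mathbb Z\setminus\{0\}}\nu_k\,e^{2\pi\mathrm ik(x-y)},\qquad \nu_k=(2\pi k)^{-2m}.\tag{1}$$

On $\mathbb R^n$, we write $\langle y,y'\rangle_n=n^{-1}\sum_iy_iy_i'$, with norm $\|\cdot\|_n$. A function used as a vector stands for its values at $x_1,\dots,x_n$.

### 2.2. Decomposition of Tensor Product Space

Each $f$ in $\mathcal H=\mathcal W\otimes\mathbb R^2$ has a unique representation

$$f(x,t)=f_{00}+f_{10}(x)+(2t-1)\{a+g(x)\},\qquad f_{00},a\in\mathbb R,\quad f_{10},g\in\mathcal W_0.$$

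The interaction is $f_{11}(x,t)=(2t-1)g(x)$, so the null hypothesis is $H_0:g=0$.

Let group $t$ contain a fixed number $w_t\ge1$ of subjects, with mean response $\bar Y_{it}$ at $x_i$. The half differences $Z_i=(\bar Y_{i1}-\bar Y_{i0})/2$ satisfy

$$Z=a\mathbf 1+g+\tau\xi,\qquad \xi\sim N(0,I_n),\qquad \tau^2=\frac{\sigma^2}{4}\Big(\frac1{w_0}+\frac1{w_1}\Big).\tag{2}$$

### 2.3. Penalized Least Squares

The estimator minimizes

$$\frac1{2n}\sum_{i,j}\frac{\{Y_{ij}-f(x_i,t_j)\}^2}{w_{t_j}}+\lambda\{J(f_{10})+J(g)\}.\tag{3}$$

For equal groups, this is the criterion of Xing et al. (2020). They give their proofs for $s=2$ and refer to weighted least squares for larger $s$. We use the weights in (3), because Appendix B.1 shows that weighting all subjects equally can destroy the null limit when the groups are unequal.

Up to an additive constant, the loss in (3) equals

$$\|(\bar Y_{\cdot1}+\bar Y_{\cdot0})/2-f_{00}\mathbf 1-f_{10}\|_n^2+\|Z-a\mathbf 1-g\|_n^2.$$

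Hence $(\hat a,\hat g)$ depends on $Z$ alone. To compute it, let $K=(\mathcal K(x_i,x_l)/n)_{i,l}$ and $A=K(K+\lambda I)^{-1}$. The matrix $A$ is symmetric with eigenvalues in $[0,1)$. For $y\in\mathbb R^n$, define

$$Q(y)=\min_{h\in\mathcal W_0}\{\|y-h\|_n^2+\lambda J(h)\}.$$

By the normal equations, the minimizer is $n^{-1}\sum_i\alpha_i\mathcal K(x_i,\cdot)$ with $(\alpha_i)=(K+\lambda I)^{-1}y$. Its vector of values is $Ay$, and $Q(y)=\langle y,(I-A)y\rangle_n$ is a positive definite quadratic form. The definition of $Q$ gives

$$\|y-Ay\|_n^2\le Q(y)\le\|y\|_n^2,\qquad Q(h)\le\lambda J(h)\quad\text{for }h\in\mathcal W_0.\tag{4}$$

Define the linear maps

$$\hat a(y)=\arg\min_{a\in\mathbb R}Q(y-a\mathbf 1),\qquad Hy=Ay-\hat a(y)A\mathbf 1.\tag{5}$$

Then $\hat g=HZ$ at the design points, and $H\mathbf 1=0$.

### 2.4. Designs and Norm Comparison

We use the two designs of Xing et al. (2020).

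**Quasi-Uniform Design.** The $x_i$ are i.i.d. with a density $\omega$ satisfying $0<c_1\le\omega\le c_2$.

**Uniform Design.** The $x_i$ are evenly spaced, with $x_i\in[(i-1)/n,i/n]$. Here we set $\omega=c_1=c_2=1$.

Write $\|u\|_\omega^2=\int_0^1u^2\omega$. Let $F$ be the distribution function of $\omega$, let $F_n$ be the empirical distribution function of the $x_i$, and put $D_n=\sup|F_n-F|$. We call a realized design **$\lambda$-regular** if $2D_n\le\sqrt{c_1\lambda}$.

The uniform design has $D_n\le1/n$. For the quasi-uniform design, the Dvoretzky–Kiefer–Wolfowitz inequality states that $P(D_n>y)\le2e^{-2ny^2}$ for all $y>0$ (Massart, 1990). In both cases,

$$P(\text{the design is }\lambda\text{-regular})\to1\qquad\text{whenever }n\lambda\to\infty.\tag{6}$$

**Lemma 1.** *On a $\lambda$-regular design, every $u\in\mathcal W$ satisfies*

$$\big|\,\|u\|_n-\|u\|_\omega\big|\le\sqrt{\lambda J(u)}.$$

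## 3. Minimax Principle of the Parallelism Test

Fix any $R>0$. For $d>0$, consider the alternative

$$H_1^*(d):\quad J(g)\le R^2,\qquad\|g\|_\omega\ge d.$$

For a test $\phi$ based on all the data, define

$$\operatorname{risk}(\phi,d)=\sup_{H_0}E_f\phi+\sup_{H_1^*(d)}E_f(1-\phi).$$

In the notation of Xing et al. (2020), $\|f_{11}\|_2^2=2\|g\|_\omega^2$, and $\|f_{11}\|_{\mathcal H}^2$ is a fixed multiple of $J(g)$. Our upper bound leaves $f_{00}$, $f_{10}$ and $a$ unrestricted, and our lower bound sets them to zero. Both bounds therefore apply to their ball $\|f\|_{\mathcal H}\le1$. Put

$$r_n=n^{-2m/(4m+1)}.$$

**Theorem 2 (Minimax lower bound).** *Under either design, for every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $n$,*

$$\inf_\phi\operatorname{risk}(\phi,c_\delta r_n)\ge1-\delta.$$

Theorem 2 rules out reliable detection below the order $r_n$. We next show that the Wald type test reaches this order.

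## 4. Wald Type Parallelism Test

In this section, we derive the null limit and the distinguishable rate of the test under the condition

$$\lambda\to0,\qquad n\lambda\to\infty.\tag{7}$$

This includes $\lambda\asymp n^{c-1}$ for every $c\in(0,1)$. Xing et al. (2020) write $\lambda=\mathcal O(n^{c-1})$ and use it as an exact order; see their Lemmas 13 and S.1. Appendix B.2 shows that the null limit would be false if their condition were read as an upper bound only.

### 4.1. Test Statistic and Asymptotic Distribution

The statistic, its centering and its scale are

$$T_{n,\lambda}=\|HZ\|_n^2,\qquad \mu_{n,\lambda}=\frac{\tau^2}n\operatorname{Tr}(A^2),\qquad \sigma_{n,\lambda}=\frac{\tau^2}n\sqrt{2\operatorname{Tr}(A^4)}.\tag{8}$$

Fix $\alpha\in(0,1)$, and let $q$ be the upper $\alpha/2$ quantile of $N(0,1)$. The test $\phi_{n,\lambda}$ rejects when $|T_{n,\lambda}-\mu_{n,\lambda}|\ge q\sigma_{n,\lambda}$. Appendix A.1 checks that this agrees with the original matrix formulas.

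The next lemma collects what Lemma 1 implies for the estimator.

**Lemma 3.** *Let $\kappa=\sqrt{2/c_1}$. On a $\lambda$-regular design, for all $y\in\mathbb R^n$ and $h\in\mathcal W_0$:*

*(i) $|\hat a(y)|\le\kappa\|y\|_n$ and $\|Hy\|_n\le(1+\kappa)\|y\|_n$.*

*(ii) $\|Hh\|_n\ge\|h\|_\omega-(2+\kappa)\sqrt{\lambda J(h)}$.*

*(iii) $\operatorname{Tr}(A^4)\ge k_\lambda/8$, where $k_\lambda=\lfloor(2\pi)^{-1}\{c_1/(9\lambda)\}^{1/(2m)}\rfloor$.*

Under $H_0$, part (i) shows that the intercept changes the statistic by $O_p(1/n)$. What remains is a weighted sum of chi-square variables, and part (iii) shows that no summand dominates.

**Theorem 4 (Null distribution).** *Assume (7). Under $H_0$ and either design, the law of $(T_{n,\lambda}-\mu_{n,\lambda})/\sigma_{n,\lambda}$ does not depend on $f$, and*

$$\frac{T_{n,\lambda}-\mu_{n,\lambda}}{\sigma_{n,\lambda}}\xrightarrow{d}N(0,1).$$

*The convergence also holds conditionally on the design, uniformly over $\lambda$-regular designs.*

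### 4.2. Upper Bound of the Distinguishable Rate

Since $\sigma_{n,\lambda}$ depends on the design, we first state the power bound conditionally.

**Theorem 5 (Power).** *Assume (7). For $\delta\in(0,1)$, put*

$$d_n=C_\delta\sqrt{\lambda+\sigma_{n,\lambda}},\qquad C_\delta=(2+\kappa)R+2(q+4)/\delta.$$

*There is $N_\delta$ such that, for $n\ge N_\delta$ and conditionally on any $\lambda$-regular design,*

$$\operatorname{risk}(\phi_{n,\lambda},d_n)\le\alpha+\delta.$$

To turn $d_n$ into a rate, we need an upper bound on $\sigma_{n,\lambda}$. This requires no condition on the design.

**Lemma 6.** *For all $x_1,\dots,x_n\in[0,1]$ and all $\lambda>0$,*

$$\operatorname{Tr}(A)\le\sum_{k\ne0}\frac{\nu_k}{\nu_k+\lambda}\le\lambda^{-1/(2m)}.$$

**Corollary 7 (Minimax optimality).** *Assume (7), and put $\bar d_n=C_\delta\{\lambda+\sqrt2\,\tau^2n^{-1}\lambda^{-1/(4m)}\}^{1/2}$. Under either design, the unconditional risk satisfies*

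$$\operatorname{risk}(\phi_{n,\lambda},\bar d_n)\le\alpha+\delta+o(1).$$

*If $\lambda\asymp n^{-4m/(4m+1)}$, then $d_n\asymp\bar d_n\asymp n^{-2m/(4m+1)}$ for every realization of the design, with nonrandom constants.*

Together with Theorem 2, this proves that the test is minimax optimal. Appendix A.6 extends the conclusions to the nonperiodic Sobolev space.

## 5. Discussion

Lemmas 1, 3 and 6 take the place of the Bernstein width, spectral and norm lemmas of the original proof. They also give slightly more. Random designs are covered when $m=1$, the constant $C_\delta$ is explicit, and $d_n\asymp r_n$ holds for every design instead of with high probability.

The argument also avoids two difficulties in the original proof. Its Lemma S.2 asserts $\|f\|_2\le c\|f\|_n$, which fails for a nonzero function that vanishes at the design points. Lemma 1 supplies the missing roughness term. Its inequality (36) bounds the cross term of the null statistic only by $O_p(\sigma_{n,\lambda})$, whereas $o_p(\sigma_{n,\lambda})$ is needed. Inequality (10) below gives $O_p(1/n)$.

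As in the original theorems, $m$ and $\sigma^2$ are treated as known. For the numerical performance of the test, we refer to Xing et al. (2020).

## Appendix A. Proof of Main Results

### A.1. Notation Clarification

For $s=2$, Xing et al. (2020) define their test through matrices $K_{11}$, $M$ and $S$ and a constant $\theta_{11}$. Our $\lambda$ is their smoothing parameter divided by $\theta_{11}$.

Split $\mathbb R^{2n}$ into the vectors $(v,v)$ and $(-v,v)$. The matrix $K_{11}$ vanishes on the first subspace and acts as $K$ on the second. The matrix $M$ preserves both and acts as $\theta_{11}(K+\lambda I)$ on the second. The column space of $S$ is spanned by $(\mathbf 1,\mathbf 1)$ and $(-\mathbf 1,\mathbf 1)$. Their formula (17) therefore equals $\theta_{11}^{-1}(-HZ,HZ)$. Their statistic, centering and scale are $\theta_{11}^{-2}$ times those in (8), so the tests coincide.

### A.2. Proofs for Sections 2 and 3

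#### A.2.1. Proof of Lemma 1

Integrating the identity $u(x)^2=u(1)^2-2\int_x^1uu'$ against $dF_n-dF$ gives

$$\|u\|_n^2-\|u\|_\omega^2=-2\int_0^1(F_n-F)\,uu'.$$

We have $\int u^2\le\|u\|_\omega^2/c_1$, and Parseval's identity gives $\int(u')^2\le J(u)$. By the Cauchy–Schwarz inequality,

$$\big|\,\|u\|_n^2-\|u\|_\omega^2\big|\le2D_nc_1^{-1/2}\|u\|_\omega\sqrt{J(u)}\le\|u\|_\omega\sqrt{\lambda J(u)}.$$

For $u\ne0$, divide by $\|u\|_n+\|u\|_\omega$. ∎

#### A.2.2. Proof of Theorem 2

Fix a smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $J(\psi)=1$, and put $p=(\int\psi^2)^{1/2}$. Let $k=\lceil n^{2/(4m+1)}\rceil$ and $0<\beta\le R$. For $e\in\{-1,1\}^k$, define

$$g_e=\sum_{l=1}^ke_l\psi_l,\qquad\psi_l(x)=\beta k^{-m}\psi(kx-l+1).$$

The $\psi_l$ have disjoint supports, with $J(\psi_l)=\beta^2/k$ and $\int\psi_l^2=p^2\beta^2k^{-2m-1}$. Thus $g_e\in\mathcal W_0$, $J(g_e)\le R^2$, and

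$$\|g_e\|_\omega\ge\sqrt{c_1}\,p\beta k^{-m}\ge c_\delta r_n,\qquad c_\delta=2^{-m}\sqrt{c_1}\,p\beta.$$

Condition on a $k^{-2m}$-regular design. Lemma 1 gives $\|\psi_l\|_n\le(1+\sqrt{c_2}\,p)\beta k^{-m-1/2}$. Let $L$ be the average over $e$ of the likelihood ratios of $f=(2t-1)g_e$ against $f=0$. The Gaussian likelihood and $\cosh y\le e^{y^2/2}$ give

$$E_0L^2=4^{-k}\sum_{e,e'}\exp\Big(\frac{ns\langle g_e,g_{e'}\rangle_n}{\sigma^2}\Big)=\prod_{l=1}^k\cosh\Big(\frac{ns\|\psi_l\|_n^2}{\sigma^2}\Big)\le e^{C\beta^4n^2k^{-4m-1}}\le e^{C\beta^4},$$

where $C$ does not depend on $n$, $\beta$ or the design. For any test, the type I error plus the average type II error is

$$E_0\{\phi+(1-\phi)L\}\ge1-E_0|L-1|\ge1-(e^{C\beta^4}-1)^{1/2}.$$

Choose $\beta$ so that the right side is at least $1-\delta/2$. The functions $g_e$ do not depend on the design, so we may average this bound over regular designs. Their probability tends to one by (6), since $nk^{-2m}\to\infty$. ∎

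### A.3. Proofs for Section 4.1

#### A.3.1. Proof of Lemma 3

For $h\in\mathcal W_0$, the function $1-h$ has integral one. By Lemma 1,

$$c_1\le\|1-h\|_\omega^2\le2\{\|1-h\|_n^2+\lambda J(h)\}.$$

Hence $Q(\mathbf 1)\ge\kappa^{-2}$. The vector $\hat a(y)\mathbf 1$ is the $Q$-orthogonal projection of $y$ onto the constants, so $\hat a(y)^2Q(\mathbf 1)\le Q(y)$. Therefore

$$|\hat a(y)|\le\kappa\sqrt{Q(y)}.\tag{9}$$

Part (i) follows from (4), (5) and (9). For part (ii), use (4) and (9) to write

$$\|Hh\|_n\ge\|h\|_n-\|h-Ah\|_n-|\hat a(h)|\ge\|h\|_n-(1+\kappa)\sqrt{\lambda J(h)},$$

and apply Lemma 1.

For part (iii), let $h\in\mathcal W_0$ be a nonzero trigonometric polynomial of degree at most $k_\lambda$. Then

$$9\lambda J(h)\le9\lambda(2\pi k_\lambda)^{2m}\int h^2\le\|h\|_\omega^2.$$

Lemma 1 gives $\|h\|_n\ge2\sqrt{\lambda J(h)}>0$, and then (4) gives $\|Ah\|_n\ge\|h\|_n/2$. The value vectors of these polynomials, together with zero, thus form a subspace of dimension $2k_\lambda$ on which this bound holds. By the min–max principle, at least $2k_\lambda$ eigenvalues of $A$ are at least $1/2$. ∎

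#### A.3.2. Proof of Theorem 4

By (2) and $H\mathbf 1=0$, the null statistic is $T^0=\tau^2\|H\xi\|_n^2$, which does not involve $f$. Condition on a $\lambda$-regular design, and put $U=\tau^2\|A\xi\|_n^2$. By (5),

$$(T^0-U)/\tau^2=-2\hat a(\xi)\langle A^2\mathbf 1,\xi\rangle_n+\hat a(\xi)^2\|A\mathbf 1\|_n^2.$$

For a fixed vector $v$, we have $E\langle v,\xi\rangle_n^2=\|v\|_n^2/n$. By Lemma 3(i), $\hat a=\langle v,\cdot\rangle_n$ for some $v$ with $\|v\|_n\le\kappa$. The Cauchy–Schwarz inequality now gives

$$E|T^0-U|\le\frac{(2\kappa+\kappa^2)\tau^2}n\le\rho_n,\qquad\text{where }\rho_n=\frac{(1+\kappa)^2\tau^2}n.\tag{10}$$

By Lemma 3(iii), $\operatorname{Tr}(A^4)\to\infty$ uniformly over regular designs. Hence $\rho_n/\sigma_{n,\lambda}\to0$ uniformly as well.

Let $\eta_1,\dots,\eta_n\in[0,1)$ be the eigenvalues of $A$. Then $U$ has the law of $\tau^2n^{-1}\sum_i\eta_i^2\xi_i^2$, with mean $\mu_{n,\lambda}$ and standard deviation $\sigma_{n,\lambda}$. The third-moment Lyapunov ratio of this sum is a constant multiple of

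$$\frac{\sum_i\eta_i^6}{(\sum_i\eta_i^4)^{3/2}}\le\{\operatorname{Tr}(A^4)\}^{-1/2}\to0.$$

Lyapunov's theorem and (10) give the normal limit along every sequence of regular designs, and hence uniformly over them. The unconditional limit follows from (6). ∎

### A.4. Proof of Theorem 5

Take $n$ so large that, on every $\lambda$-regular design, $\rho_n\le\sigma_{n,\lambda}$ and the type I error is at most $\alpha+\delta/2$. Condition on such a design. Let $f$ satisfy $H_1^*(d_n)$, and put $b=\|Hg\|_n$. By Lemma 3(ii),

$$b\ge d_n-(2+\kappa)R\sqrt\lambda\ge\frac{2(q+4)}\delta\sqrt{\sigma_{n,\lambda}}.$$

By (2), $T_{n,\lambda}=T^0+b^2+W$ with $W=2\tau\langle H^\top Hg,\xi\rangle_n$. Lemma 3(i) and (10) give

$$EW^2\le4\rho_nb^2\le4\sigma_{n,\lambda}b^2,\qquad E|T^0-\mu_{n,\lambda}|\le\rho_n+\sigma_{n,\lambda}\le2\sigma_{n,\lambda}.$$

If the test accepts, then $b^2\le q\sigma_{n,\lambda}+|T^0-\mu_{n,\lambda}|+|W|$. By Markov's inequality, the probability of this event is at most

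$$\frac{(q+2)\sigma_{n,\lambda}+2b\sqrt{\sigma_{n,\lambda}}}{b^2}\le\frac{(q+4)\sqrt{\sigma_{n,\lambda}}}b\le\frac\delta2.\qquad∎$$

### A.5. Proofs of Lemma 6 and Corollary 7

By (1), $K=\sum_{k\ne0}\nu_kv_kv_k^*$, where each $v_k=n^{-1/2}(e^{2\pi\mathrm ikx_l})_{l\le n}$ is a Euclidean unit vector. Thus $K+\lambda I\succeq\nu_kv_kv_k^*+\lambda I$ for every $k$. Inversion reverses this order, so

$$\operatorname{Tr}(A)=\sum_{k\ne0}\nu_k\,v_k^*(K+\lambda I)^{-1}v_k\le\sum_{k\ne0}\frac{\nu_k}{\nu_k+\lambda}\le\frac{\lambda^{-1/(2m)}}\pi\int_0^\infty\frac{dy}{1+y^{2m}}.$$

The integral is at most $2$, which proves Lemma 6.

Since $\operatorname{Tr}(A^4)\le\operatorname{Tr}(A)$, every design satisfies $C_\delta\sqrt\lambda\le d_n\le\bar d_n$. In particular, $H_1^*(\bar d_n)\subseteq H_1^*(d_n)$. Averaging the two error bounds of Appendix A.4 over the design and using (6) gives the risk bound. If $\lambda\asymp r_n^2$, then (7) holds and $n^{-1}\lambda^{-1/(4m)}\asymp r_n^2$. This proves Corollary 7. ∎

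### A.6. Nonperiodic Sobolev Space

Without periodicity, the penalty is $J(u)=\sum_{l=1}^{m-1}(\int u^{(l)})^2+\int(u^{(m)})^2$. The kernel of $\mathcal W_0$ is then (1) plus $\sum_{l=1}^mB_l(x)B_l(y)/(l!)^2$, where the $B_l$ are the Bernoulli polynomials (Gu, 2013, Section 2.3). The penalty of a bump or a trigonometric polynomial is unchanged, and only two steps need adjustment.

In Lemma 1, the bound $\int(u')^2\le J(u)$ follows by iterating the Poincaré inequality $\int v^2\le(\int v)^2+\int(v')^2$. In Lemma 6, the matrix $K$ gains at most $m$ rank-one terms, and the same argument shows that each contributes at most one to the trace bound. All the results therefore hold with the bound $\lambda^{-1/(2m)}$ replaced by $m+\lambda^{-1/(2m)}$, which does not change any rate.

## Appendix B. Two Remarks on the Hypotheses

### B.1. Unequal Groups Need Weights

Suppose that $\varrho=(w_1-w_0)/s\ne0$ and that every squared residual in (3) receives weight $1/(ns)$. Take $x_i=i/n$, $\lambda=n^{-1/4}$ and the null function $f(x,t)=\cos2\pi x$.

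The matrix $K$ is circulant, so the criterion separates over frequencies. Let $\ell\asymp\lambda$ be the ratio of $\lambda$ to the eigenvalue of $K$ at frequency one. Without noise, the coefficients $u$ and $v$ of $\cos2\pi x$ in the value vectors of $\hat f_{10}$ and $\hat g$ minimize

$$(1-u)^2+v^2-2\varrho(1-u)v+\ell(u^2+v^2).$$

Hence $v=\varrho\ell/\{(1+\ell)^2-\varrho^2\}$, and noise changes $v$ by $O_p(n^{-1/2})$. It follows that $\|\hat g\|_n^2\gtrsim n^{-1/2}$ with probability tending to one. By Lemma 6, $\mu_{n,\lambda}+\sigma_{n,\lambda}=O(n^{-7/8})$, so the type I error tends to one.

### B.2. The Smoothing Parameter Needs a Lower Bound

Take $m=2$ and i.i.d. uniform locations. As $\lambda\downarrow0$ with $n$ fixed, almost surely $A\to I$ and $\hat a(y)\to\gamma^\top y$, the integral of the periodic cubic spline interpolating $y$. If $\lambda$ decreases fast enough with $n$, the standardized null statistic therefore equals

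$$\frac{\sum_i(\xi_i-\bar\xi)^2-n+n(\gamma^\top\xi-\bar\xi)^2}{\sqrt{2n}}+o_p(1).$$

This diverges in probability if $n^{1/4}\max_i|\gamma_i|$ does, which we now verify.

Let $r$ be the periodic $C^2$ function that vanishes at the design points and satisfies $r^{(4)}=1$ between them. Its second derivatives $M_-,M,M_+$ at three consecutive points, separated by gaps $h_-$ and $h_+$, are determined by the diagonally dominant system

$$h_-M_-+2(h_-+h_+)M+h_+M_+=(h_-^3+h_+^3)/4.\tag{11}$$

In particular, $\max|M|\le(\text{largest gap})^2/4=O_p(n^{-2}\log^2n)$. Every interpolating spline $u$ satisfies $\int u''r''=0$. Integrating this by parts shows that $-\gamma_i$ is the jump of $r'''$ at $x_i$.

The gaps are distributed as i.i.d. standard exponential variables divided by their sum. A given block of five such variables satisfies

$$E_1,E_5\le n^{-0.1},\qquad E_2\in[1,2],\qquad E_3\le n^{-0.77},\qquad E_4\in[3,4]$$

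with probability of order $n^{-0.97}$. Some block therefore does so with probability tending to one. Let $h$ be the length of its second or fourth gap. By (11), $r''=h^2/12+o_p(n^{-2})$ at both ends of that gap. Thus $r''$ changes by an amount of order $n^{-2}$ across the middle gap, where consequently $|r'''|\gtrsim n^{-0.23}$. On the neighboring gaps, $r'''=O_p(1/n)$. Hence $\max_i|\gamma_i|\gtrsim n^{-0.23}$ with probability tending to one, as required.
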